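\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\FRP}{\mathrm{FRP}}
\newcommand{\mFAP}{\mathrm{mFAP}}

\begin{document}
\title{Secret Key-based Authentication Is Optimal Among Query-Efficient Random Oracle Schemes for Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study authentication from a noisy source when all stored data are public and protection comes from a hash function, modeled as a random oracle. The source, the user's measurement and the adversary's side information are discrete and memoryless. Enrollment and verification may be any procedures that make subexponentially many queries, and they need not involve a key. We determine the optimal tradeoff between the storage rate, the leakage rate of the source, and the exponent of the number of queries needed for impersonation. Every point is attained by generating a secret key and storing its hash. In particular, the best exponent is the one-way secret key capacity. With any larger exponent, an adversary is asymptotically accepted at least as often as the legitimate user, however long the stored template is. We also determine the corresponding region for the generation of pseudorandom keys.
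\end{abstract}

\section{Introduction}

This paper concerns authentication from noisy data by a system that cannot keep anything secret. At enrollment, a source sequence $X^n$ is converted into a template $M$, which is stored. To be authenticated later, the user supplies a new measurement $Y^n$, and a verifier accepts or rejects on the basis of $M$ and $Y^n$. An adversary holds a copy of $M$ and side information $Z^n$. It tries to find a sequence that the verifier accepts, and to learn about $X^n$.

This is the situation after a biometric database has been stolen. The adversary can run the verifier by itself, so security can only mean that its search is long. The usual design derives a key from $X^n$ and stores helper data together with a hash of the key. Most information-theoretic work starts from a key-based design and optimizes the key. A verifier, however, only has to output one bit. It could test hashes of many subsets of the measurement, use one hash value to decrypt further helper data, or follow an adaptive chain of hash values. It is therefore natural to ask whether the limits of secret key generation are also limits of authentication.

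We show that they are when the hash function is a random oracle, the sources are discrete and memoryless, and the honest procedures make $2^{o(n)}$ queries. Theorem~\ref{th:main} gives a single-letter characterization of the storage rate, leakage rate and attack exponent achievable by all such schemes. The region is attained by hashing a key. Theorem~\ref{th:strong} is a strong converse: once the adversary's query exponent exceeds the one-way secret key capacity, it does as well as the legitimate user. A binary example shows that this fails if enrollment may make exponentially many queries.

In the same model, we then treat the generation of keys that only have to look uniform to a query-bounded adversary. Theorem~\ref{th:key} shows that either the key rate or the security exponent may exceed the information-theoretic key rate, but not both.

All results concern classical queries and are on the exponential scale. When the key capacity is zero they exclude exponential security, and they leave open whether superpolynomial security is possible.

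\subsection*{Related Work}
The one-way secret key capacity is due to Ahlswede and Csisz\'ar \cite{AC}. Privacy of the enrolled source was studied in \cite{IW,LHP}, and Willems and Ignatenko \cite{WI} related the key rate to the false acceptance exponent. Our starting point is the work of Kittichokechai and Caire \cite{KC}, who found the compression-leakage-key rate region against an adversary with side information; see also \cite{KC2,GKSC}. In these works the verifier is required to reconstruct a key. Kang, Cao and Liu \cite{KCL} studied deception when the source is stored uncompressed and hidden from the adversary.

Storing the hash of a key appears in fuzzy commitment \cite{JW} and is a standard use of fuzzy extractors \cite{DORS}. Computational security can give more than information-theoretic security \cite{FMR}. For example, Canetti et al.\ \cite{CFPRS} handle low-entropy sources by locking a key under many subsets of the source, and the locks can be built from a random oracle. Ishai et al.\ \cite{IKLS,IJLSZ} showed that obfuscation permits wiretap coding over non-degraded channels even when the secrecy capacity \cite{CK78} is zero. To our knowledge, it was not known whether hashing alone can give an exponent above the key capacity.

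Our converse uses the idea of learning the likely queries of an honest party, due to Impagliazzo and Rudich \cite{IR} and sharpened by Barak and Mahmoody \cite{BM}. It has been used to remove random oracles from protocols \cite{HOZ}. There the learner depends only on the public transcript, so its findings can be made public. Here they depend on the private sequence $Z^n$, and publishing them would break the Markov structure of one-way key agreement. The new step is a resampling walk, in the manner of a Gibbs sampler, that changes the enrolled sequence while the oracle stays fixed. At some step of this walk, the whole oracle reveals little more than a query-bounded adversary learns. The layered code and the final single-letterization follow \cite{KC}.

Notation and typicality are as in \cite{EK}. Logarithms are binary, and $h(\cdot)$ is the binary entropy function.

\section{Authentication with a Public Template}

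\subsection{Problem Formulation}\label{sec:model}
Let $(X^n,Y^n,Z^n)$ be i.i.d.\ according to $P_{X,Y,Z}$ on finite alphabets, with $P_X>0$. The \emph{oracle} is a uniformly random function $O:\mathcal D\to\{0,1\}$, independent of the sources. The finite set $\mathcal D$ is chosen by the designer. All parties may query $O$ adaptively, and only their queries are counted. A hash value of $\ell$ bits costs $\ell$ queries.

\begin{definition}\label{def:code}
An authentication code with $N\ge1$ queries consists of
\begin{itemize}
\item a randomized encoder, which is given $X^n$, makes at most $N$ queries, and outputs a template $M$ in a finite set $\mathcal M$,
\item a deterministic verifier, which is given $(m,y^n)$, makes at most $N$ queries, and outputs $g^O(m,y^n)\in\{0,1\}$, where $1$ means acceptance.
\end{itemize}
\end{definition}

The false rejection probability is $\FRP=\Pr(g^O(M,Y^n)=0)$. A \emph{$t$-query adversary} is a randomized algorithm that is given $(M,Z^n)$, makes at most $t$ queries, and outputs $\tilde y^n\in\mathcal Y^n$. Its \emph{view} $T$ consists of $M$, $Z^n$, and its queries with their answers. With suprema taken over all $t$-query adversaries, let
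\[
\mFAP(t)=\sup\Pr\big(g^O(M,\tilde y^n)=1\big),\qquad \Lambda(t)=\sup I(X^n;T).
\]

\begin{definition}\label{def:ach}
A tuple $(R,L,E)$ with $E>0$ is \emph{achievable} if, for every $\delta\in(0,E)$ and all sufficiently large $n$, there is a code with $N\le 2^{n\delta}$ such that
\begin{align}
\tfrac1n\log|\mathcal M|&\le R+\delta,\label{eq:c1}\\
\tfrac1n\Lambda\big(2^{n(E-\delta)}\big)&\le L+\delta,\label{eq:c2}\\
\FRP\le\delta,\qquad \mFAP\big(2^{n(E-\delta)}\big)&\le\delta.\label{eq:c3}
\end{align}
We allow $R=\infty$, in which case the size of the template is unrestricted. The set of achievable tuples is the \emph{storage-leakage-attack exponent region} $\mathcal R_1$.
\end{definition}

\subsection{Result}
Call $(U,V)$ \emph{admissible} if $U-V-X-(Y,Z)$ is a Markov chain, $|\mathcal U|\le|\mathcal X|+3$ and $|\mathcal V|\le(|\mathcal X|+3)(|\mathcal X|+2)$. Define
\begin{align*}
R_0&=I(X;V|Y),\\
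L_0&=I(X;V,Y)-I(X;Y|U)+I(X;Z|U)=I(X;U,Z)+I(X;V|U,Y),\\
K_0&=I(V;Y|U)-I(V;Z|U)=I(X;V|U,Z)-I(X;V|U,Y).
\end{align*}
By the support lemma, removing the cardinality bounds gives no further triples $(R_0,L_0,K_0)$ \cite[App.~D]{KC}. The set of these triples is therefore compact. The one-way secret key capacity is $C_K=\max K_0$ \cite{AC}.

\begin{theorem}\label{th:main}
The region $\mathcal R_1$ consists of the tuples $(R,L,E)$ with $E>0$ that satisfy
\begin{equation}\label{eq:region}
R\ge R_0+E,\qquad L\ge L_0,\qquad E\le K_0
\end{equation}
for some admissible $(U,V)$. Each such tuple is achieved with $N=\lceil nE\rceil$ by storing helper data and the hash of a key.
\end{theorem}

\begin{theorem}[Strong converse]\label{th:strong}
Let $E>C_K$. For every sequence of codes with $N=2^{o(n)}$ and templates of any size,
\[
\mFAP(2^{nE})\ge 1-\FRP-o(1).
\]
\end{theorem}

\begin{remark}[Randomized verifier]
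Private coins at the verifier do not enlarge $\mathcal R_1$. By Hoeffding's inequality and averaging, we can fix $cn$ coin strings, with $c$ a large constant, that estimate the acceptance probability of every $y^n$ to within $1/6$, except with probability $o(1)$ over $(M,O)$. The majority vote of these runs is a deterministic verifier. Its two error probabilities are at most three times the original ones, plus $o(1)$.
\end{remark}

\begin{remark}[Special cases]
i) If $X-Y-Z$ is a Markov chain, then $L_0\ge I(X;Z)+I(X;V|Y)$ and $K_0\le I(V;Y|Z)$, with equality for constant $U$. One auxiliary variable then suffices.

ii) If $Z$ is less noisy than $Y$, then $C_K=0$. Every code sequence with $N=2^{o(n)}$ is then broken with $2^{n\epsilon}$ queries, for every $\epsilon>0$.
\end{remark}

\begin{remark}[Single attempts]
The same three expressions appear in \cite[Th.~1]{KC}, where $E$ is the false acceptance exponent of one attempt against a securely stored key. We do not use that statement, and its achievability part does not hold in general. Let $X=Y$ be a uniform bit, and let $Z$ be $X$ erased with probability $q\in(0,1)$. Filling in the erasures at random gives $X^n$ with probability $(1-q/2)^n$, whatever $X^n$ is. The single-attempt exponent is thus at most $-\log(1-q/2)<q=C_K$. Theorem~\ref{th:main} shows that the expressions do give the exact cost of an offline attack.
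\end{remark}

We use two standard tools. First, suppose that the laws of $(G,B)$ and $(G',B')$ are within total variation distance $\tau$, and that $G,G'$ take values in $\mathcal G$. Conditioning on whether a maximal coupling agrees gives
\begin{equation}\label{eq:cont}
|H(G|B)-H(G'|B')|\le1+\tau\log|\mathcal G|,
\end{equation}
whatever the alphabet of $B$. Second, we use Marton's inequality \cite{Marton}. A product measure $\nu$ and any measure $\mu$ on sequences of length $n$ can be coupled so that their Hamming distance $d$ satisfies
\begin{equation}\label{eq:marton}
\mathbb E\,d\le\sqrt{(n\ln2)\,D(\mu\|\nu)/2}.
\end{equation}
Applying this to $\nu$ conditioned on each of two sets gives
\begin{equation}\label{eq:blow}
\nu(\mathcal A)\,\nu(\mathcal B)\le e^{-d(\mathcal A,\mathcal B)^2/n}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]

\textbf{Achievability}: Fix $(U,V)$ satisfying \eqref{eq:region} and $\delta\in(0,E)$. Below, $\delta_\epsilon$ denotes quantities that vanish with the typicality parameter $\epsilon$. We take $\epsilon$ small in terms of $\delta$.

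1) \emph{Codebook:} We use the two-layer binning code of \cite{KC}, without subbins. The covering and packing lemmas \cite{EK} give a deterministic map from $X^n$ to an index pair $S=(J,J')$ of codewords $u^n(J),v^n(J,J')$, and to bin indices $M_1,M_2$, where $M_1$ is a function of $J$. Up to $\delta_\epsilon$, the rates of $J$, $M_1$ and $M_2$ are $I(X;U)$, $I(X;U|Y)$ and $I(X;V|U,Y)$. With probability $1-o(1)$, the codewords are jointly typical with $(X^n,Z^n)$ and a decoder $\hat S(M_1,M_2,Y^n)$ returns $S$.

Typicality gives $H(Z^n|J)\le n(H(Z|U)+\delta_\epsilon)$, so
\begin{equation}\label{eq:leak}
I(X^n;M_1,M_2,Z^n)\le H(J)+H(Z^n|J)-H(Z^n|X^n)+H(M_2)\le n(L_0+\delta_\epsilon).
\end{equation}
Moreover, uniformly over all lists $\mathcal L(M_1,M_2,Z^n)$ of at most $2^{n(K_0-\delta/2)}$ values,
\begin{equation}\label{eq:list}
\Pr\big(S\in\mathcal L(M_1,M_2,Z^n)\big)=o(1).
\end{equation}
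To see this, count the pairs $(x^n,z^n)$ in this event that are typical with their codewords, by choosing in turn $j$, $m_2$, $z^n$, $s$ and $x^n$. Each pair has probability at most $2^{-n(H(X,Z)-\delta_\epsilon)}$. Their total probability is therefore at most $2^{n\xi}$, where
\[
\xi=I(X;U)+I(X;V|U,Y)+H(Z|U)+(K_0-\delta/2)+H(X|V,Z)-H(X,Z)+\delta_\epsilon=-\delta/2+\delta_\epsilon<0.
\]

2) \emph{Enrollment:} Let $\ell=\lceil nE\rceil$ and $\mathcal D=\mathcal S\times[1:\ell]$, and write $O(s)$ for the $\ell$ oracle bits belonging to $s$. The template is $M=(M_1,M_2,O(S))$. Its rate is at most $R_0+E+\delta$.

3) \emph{Authentication:} The verifier accepts $y^n$ if $O(\hat S(M_1,M_2,y^n))$ equals the stored hash. Thus $\FRP=o(1)$.

Consider an adversary with $t\le2^{n(E-\delta)}$ queries. We give it a whole string $O(s)$ per query, and append the query $\hat S(M_1,M_2,\tilde y^n)$. Compare its run with an ideal run, in which $O(S)$ is redrawn after enrollment. The two runs coincide unless $S$ is queried. In the ideal run, the stored hash, the oracle and the sources are independent. Hence $S$ is queried with probability $o(1)$ by \eqref{eq:list}, some answer equals the stored hash with probability at most $(t+1)2^{-\ell}$, and the leakage is bounded by \eqref{eq:leak}. It follows that $\mFAP(t)=o(1)$ and, by \eqref{eq:cont}, that $\Lambda(t)\le n(L_0+\delta_\epsilon)+o(n)$.

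\medskip
\textbf{Converse}: We extract from an arbitrary code a one-way key agreement whose public message is
\[
\Omega=(M,O),
\]
that is, the template and the entire oracle. The enrolled sequence cannot serve as its source, since $\Omega$ may determine it. A suitable source will be found by resampling.

Steps 1--5 apply to every sequence of codes with $N=2^{o(n)}$. Fix constants $0<a<b$ and an integer $k\ge2$. All $o(\cdot)$ terms refer to $n\to\infty$ with these fixed. Let $W$ consist of $X^n$, $M$, and the encoder's queries with their answers, and let $\cQ(W)$ be the set of points queried by the encoder. Given $(W,Y^n,Z^n)$, the oracle is uniform among the functions that agree with $W$ on $\cQ(W)$. We call this joint law the \emph{real experiment}.

1) \emph{A hierarchy of probes:} Put
\[
\gamma=\frac{b-a}{k+1},\qquad \theta_l=2^{-n(a+l\gamma)},\qquad t_l=\frac{nN+2}{\theta_l},\qquad l=0,\dots,k.
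\]
Choose $\rho\in(0,1/2)$ with $h(\rho)+\rho\log|\mathcal Z|\le\gamma/2$. Probe $0$ makes no queries. For $l\ge1$, \emph{probe $l$} is the following deterministic algorithm with input $(m,z^n)$.
\begin{itemize}
\item It runs probe $l-1$ separately on $(m,\bar z^n)$, for every $\bar z^n$ with $d(\bar z^n,z^n)\le\rho n$.
\item It then repeats the following at most $\lceil nN/\theta_l\rceil$ times. Condition the real experiment on $M=m$, $Z^n=z^n$ and the oracle values read so far. If some unread point lies in $\cQ(W)$ with conditional probability at least $\theta_l$, query the first such point. If there is none, or if the conditioning event has probability zero, stop.
\end{itemize}
The Hamming ball has at most $2^{n\gamma/2}$ elements, and $2^{n\gamma/2}t_{l-1}\le1/\theta_l$ for large $n$. By induction, probe $l$ then makes at most $t_l=o(2^{nb})$ queries.

Run probe $l$ on $(M,Z^n)$ in the real experiment, and let $T$ be its view and $A$ its set of queries. The points of $\cQ(W)\setminus A$ are called \emph{missed}. Let $\tilde O$ be obtained from $O$ by redrawing its values at the missed points.

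\begin{lemma}\label{lem:probe}
For $1\le l\le k$, the following hold.
\begin{enumerate}
\item[(i)] Given $T$, the oracle $\tilde O$ is independent of $(W,Y^n)$ and uniform among the functions that agree with $T$ on $A$.
\item[(ii)] An algorithm that is given $T$, uses fresh randomness and makes at most $t$ queries to $O$ reads a missed point with probability at most $t\theta_l+1/n$. Otherwise it behaves identically on $O$ and $\tilde O$.
\item[(iii)] Let $\bar Z^n$ be a second output of $P^n_{Z|X}$ for the input $X^n$, with fresh noise. If $\bar A$ is the query set of probe $l-1$ on $(M,\bar Z^n)$, then $\Pr(\cQ(W)\cap\bar A\not\subseteq A)\le Ne^{-\rho^2n}$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:probe}.

2) \emph{The hidden key:} Let $S$ be the first missed point that the verifier queries on input $(M,Y^n)$, and put $S=\bot$ if there is none. This variable will play the role of the key. Denote the law of $(W,Y^n,Z^n,T,S)$ by $P_l$, and information quantities under this law by $H_l$ and $I_l$. Let $p_l=P_l(S\ne\bot)$.

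\begin{lemma}\label{lem:key}
For $1\le l\le k$, the following hold.
\begin{enumerate}
\item[(i)] $\mFAP(t_l)\ge1-\FRP-p_l-o(1)$.
\item[(ii)] $I_l(X^n;S|T)\ge np_la-o(n)$.
\item[(iii)] If $\FRP\to0$ and $\mFAP(2^{nb})\to0$, then $I_l(X^n;O|T)\ge na-o(n)$ in the real experiment with probe $l$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:key}.

3) \emph{The resampling walk:} Let $\pi_l(\cdot|T)$ be the conditional law of $W$ given $T$ under $P_l$. For a view of probability zero, use the law of $W$ given $M$ instead. Draw $(W,O)$ as in the real experiment and set $W_k=W$. Write $\bX_l$ for the source sequence contained in $W_l$. For $l=k,k-1,\dots,1$, step $l$ of the walk does the following.
\begin{itemize}
\item Pass $\bX_l$ through $P^n_{Y,Z|X}$ with fresh noise, obtaining $(\bY_l,\bZ_l)$.
\item Run probe $l$ on $(M,\bZ_l)$, obtaining a view $T_l$ and a query set $A_l$.
\item Run the verifier on $(M,\bY_l)$, and halt it as soon as it asks for a point of $\cQ(W_l)\setminus A_l$, without reading the answer. Let $S_l$ be that point, or $\bot$ if there is none.
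\item Draw $W_{l-1}$ from $\pi_l(\cdot|T_l)$.
\end{itemize}
The template and the oracle never change. For $l<k$, the oracle may contradict $W_l$ at some points of $\cQ(W_l)$. The next lemma says that the walk does not notice this.

\begin{lemma}\label{lem:walk}
For $1\le l\le k$, the law of $(W_l,\bY_l,\bZ_l,T_l,S_l)$ is within total variation distance $o(1)$ of $P_l$.
\end{lemma}
The proof is in Appendix~\ref{app:walk}.

4) \emph{An entropy increment:} Define
\[
\Phi_l=H(\bX_l|\Omega),\qquad \Delta_l=H_l(X^n|T)-H(\bX_l|\Omega,\bZ_l).
\]
Thus $\Delta_l$ measures the advantage, at step $l$, of knowing the whole oracle over running probe $l$. Since $T_l$ is a function of $(\Omega,\bZ_l)$, Lemma~\ref{lem:walk} and \eqref{eq:cont} give $\Delta_l\ge-o(n)$. The channel noise is fresh, and $W_{l-1}$ is drawn using $T_l$ alone. Therefore
\begin{align*}
\Phi_l+H(\bZ_l|\bX_l)&=H(\bX_l,\bZ_l|\Omega)=H(\bZ_l|\Omega)+H(\bX_l|\Omega,\bZ_l),\\
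\Phi_{l-1}+H(\bZ_l|\bX_{l-1})&\ge H(\bX_{l-1},\bZ_l|\Omega)=H(\bZ_l|\Omega)+H(\bX_{l-1}|T_l).
\end{align*}
By Lemma~\ref{lem:walk} and the definition of $\pi_l$, both $(\bX_l,T_l)$ and $(\bX_{l-1},T_l)$ are within distance $o(1)$ of the law of $(X^n,T)$ under $P_l$. Recall that $T_l$ contains $\bZ_l$. Subtracting the two lines and using \eqref{eq:cont}, we obtain
\begin{equation}\label{eq:inc}
\Phi_{l-1}\ge\Phi_l+\Delta_l-o(n).
\end{equation}
Now $0\le\Phi_l\le n\log|\mathcal X|$, regardless of the sizes of $\mathcal M$ and $\mathcal D$. Put $\kappa=\log|\mathcal X|/(k-1)$. Summing \eqref{eq:inc} shows that some $j\in[1:k-1]$, which may depend on $n$, satisfies
\begin{equation}\label{eq:good}
\Delta_j\le n\kappa+o(n),\qquad \Phi_j\ge\Phi_k+\Delta_k-o(n).
\end{equation}
For this $j$ we have
\begin{align}
I(\bX_j;S_j|\Omega,\bY_j)&\overset{(a)}{=}o(n),\label{eq:f1}\\
I(\bX_j;S_j|\Omega,\bZ_j)&\overset{(b)}{\ge}n(p_ja-\kappa)-o(n),\label{eq:f2}\\
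I(\bX_j;\Omega,\bZ_j)&\overset{(c)}{\le}\Lambda(t_j)+n\kappa+o(n),\label{eq:f3}\\
I(\bX_j;\Omega)&\overset{(d)}{\le}\log|\mathcal M|-\Delta_k+o(n).\label{eq:f4}
\end{align}
Here $(a)$ holds because $(\Omega,\bY_j)$ determines the verifier's queries, which leaves at most $N+1$ values for $S_j$. For $(b)$, Lemma~\ref{lem:walk} and \eqref{eq:cont} give
\[
H(\bX_j|S_j,\Omega,\bZ_j)\le H(\bX_j|S_j,T_j)=H_j(X^n|S,T)+o(n).
\]
So the left side of \eqref{eq:f2} is at least $I_j(X^n;S|T)-\Delta_j-o(n)$, and Lemma~\ref{lem:key}(ii) applies. For $(c)$, we have $H(\bX_j)=nH(X)+o(n)$, so the left side equals $I_j(X^n;T)+\Delta_j+o(n)$. Finally, $(d)$ follows from \eqref{eq:good} and $nH(X)-\Phi_k=I(X^n;M|O)\le\log|\mathcal M|$.

5) \emph{Single-letterization:} The sequence $\bX_j$ is only approximately i.i.d., and $S_j$ depends slightly on the channel noise. Both defects can be removed.

\begin{lemma}\label{lem:markov}
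There is a triple $(\hat X^n,\hat Y^n,\hat Z^n)$, i.i.d.\ according to $P_{X,Y,Z}$, such that $(\Omega,S_j)-\hat X^n-(\hat Y^n,\hat Z^n)$ is a Markov chain and \eqref{eq:f1}--\eqref{eq:f4} hold with this triple in place of $(\bX_j,\bY_j,\bZ_j)$.
\end{lemma}
The proof is in Appendix~\ref{app:markov}.

We drop the hats and write $S$ for $S_j$. Let $U_i=(\Omega,Y_{i+1}^n,Z^{i-1})$ and $V_i=(U_i,S)$, so that $U_i-V_i-X_i-(Y_i,Z_i)$. Define $(U,V,X,Y,Z)$ by choosing $i$ uniformly and including it in both $U$ and $V$. The Csisz\'ar sum identity \cite{EK} gives, for every random variable $G$,
\begin{equation}\label{eq:sum}
I(G;Y^n|\Omega)-I(G;Z^n|\Omega)=\sum_{i=1}^n\big[I(G;Y_i|U_i)-I(G;Z_i|U_i)\big].
\end{equation}
The Markov chain in Lemma~\ref{lem:markov} and \eqref{eq:sum} with $G=S$ yield
\begin{equation}\label{eq:sK}
I(X^n;S|\Omega,Z^n)-I(X^n;S|\Omega,Y^n)=I(S;Y^n|\Omega)-I(S;Z^n|\Omega)=nK_0.
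\end{equation}
For the storage rate,
\begin{align}
I(X^n;\Omega)\ge I(X^n;\Omega|Y^n)&\overset{(a)}{=}I(X^n;\Omega,S|Y^n)-o(n)\nonumber\\
&\overset{(b)}{=}\sum_{i=1}^n\big[H(X_i|Y_i)-H(X_i|\Omega,S,X^{i-1},Y^n,Z^{i-1})\big]-o(n)\nonumber\\
&\ge nR_0-o(n),\label{eq:sR}
\end{align}
where $(a)$ is \eqref{eq:f1} and $(b)$ uses the chain $Z^{i-1}-(\Omega,S,X^{i-1},Y^n)-X_i$. For the leakage,
\begin{align}
I(X^n;\Omega,Z^n)&=nI(X;Y)+I(X^n;\Omega|Y^n)-I(X^n;Y^n|\Omega)+I(X^n;Z^n|\Omega)\nonumber\\
&\ge nL_0-o(n).\label{eq:sL}
\end{align}
This uses the lower bound on $I(X^n;\Omega|Y^n)$ in \eqref{eq:sR}, and \eqref{eq:sum} with $G=X^n$. In the $i$th term of the latter, $X^n$ may be replaced by $X_i$ because the channel is memoryless.

6) \emph{Conclusion:} Let $(R,L,E)$ be achievable. Choose codes that satisfy Definition~\ref{def:ach} with $\delta=\delta_n\to0$, and take $0<a<b<E$. Lemma~\ref{lem:key}(i) gives $p_j\to1$. Step $k$ of the walk is the real experiment, so $\Delta_k=I_k(X^n;O|T)\ge na-o(n)$ by Lemma~\ref{lem:key}(iii). Combining \eqref{eq:f1}--\eqref{eq:f4} with \eqref{eq:sK}--\eqref{eq:sL}, we get
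\[
R_0\le R-a+o(1),\qquad L_0\le L+\kappa+o(1),\qquad K_0\ge a-\kappa-o(1).
\]
Let $n\to\infty$, then $k\to\infty$, and then $a\uparrow E$. By compactness, \eqref{eq:region} holds for some admissible pair.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:strong}]
Apply Steps 1--5 with $C_K<a<b=E$, and keep the notation of Step 5. Let $F$ be the indicator of $S\ne\bot$, and let $p=\Pr(F=1)=p_j+o(1)$. Conditioning on $F$ lowers each term on the left of \eqref{eq:sK} by at most one bit, and $S$ is constant when $F=0$. Hence \eqref{eq:f1} and \eqref{eq:f2} give
\[
n(pa-\kappa)-o(n)\le p\big[I(X^n;S|\Omega,Z^n,F=1)-I(X^n;S|\Omega,Y^n,F=1)\big].
\]
Identity \eqref{eq:sK} uses only the Markov chain and the memoryless channel, and both survive conditioning on $F=1$. The bracket is therefore at most $nC_K(P')$. Here $P'$ is the average over $i$ of the laws of $X_i$ given $F=1$, and $C_K(P')$ is the key capacity of the source $P'P_{Y,Z|X}$.

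We have $nD(P'\|P_X)\le D(P_{X^n|F=1}\|P_X^n)\le\log(1/p)$. Also $C_K(\cdot)$ is continuous, being the maximum of a continuous function over a compact set of test channels. So $C_K(P')\to C_K$ along every subsequence on which $p$ is bounded away from zero. It follows that $\limsup p_j\le\kappa/(a-C_K)$. By Lemma~\ref{lem:key}(i),
\[
\liminf_{n\to\infty}\big(\mFAP(2^{nE})+\FRP\big)\ge1-\frac{\kappa}{a-C_K}.
\]
The left side does not depend on $k$, and $\kappa\to0$ as $k\to\infty$.
\end{IEEEproof}

\subsection{Binary Example}
Let $X\sim\mathrm{Bern}(1/2)$. Let $Y$ be the output of a binary symmetric channel with crossover probability $p\in(0,1/2)$, and let $Z$ be $X$ erased with probability $q$. Suppose that
\[
2p<q\le4p(1-p).
\]
In this range $Z$ is less noisy than $Y$, although $Y$ is not a degraded version of $Z$ \cite{Nair}. Thus $C_K=0$, and no code sequence with $N=2^{o(n)}$ has a positive attack exponent.

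Now let the encoder make exponentially many queries and store the hashes of all sequences close to $X^n$. The verifier still makes only $3n$ queries. Appendix~\ref{app:example} shows that this scheme attains every attack exponent below
\[
q\big(1-h(p/q)\big)>0.
\]
For $p=0.1$ and $q=0.36$, this is about $0.053$. The bound on the encoder's queries therefore cannot be dropped from Theorems~\ref{th:main} and~\ref{th:strong}.

\section{Pseudorandom Key Generation with a Privacy Constraint}
We next consider systems that must output a key, as a computational fuzzy extractor does \cite{FMR}. With an oracle the key can be made as long as desired, so its length has to be weighed against the cost of distinguishing it from a random string.

\subsection{Problem Formulation}
The sources, the oracle and the leakage $\Lambda$ are as in Section~\ref{sec:model}. The encoder now outputs $M$ and a key $K\in\{0,1\}^\ell$. A deterministic decoder outputs $\hat K$ from $(M,Y^n)$. Each makes at most $N$ queries. A \emph{distinguisher} is given $(M,Z^n)$ and a challenge in $\{0,1\}^\ell$, queries the oracle, and outputs a bit. Its \emph{advantage} is the absolute difference between its probabilities of output $1$ when the challenge is $K$ and when it is an independent uniform string.

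\begin{definition}
A tuple $(R,L,R_s,E)$ with $R_s,E>0$ is \emph{achievable} if, for every $\delta\in(0,\min\{R_s,E\})$ and all sufficiently large $n$, there is a code with $N\le2^{n\delta}$ that satisfies \eqref{eq:c1}, \eqref{eq:c2},
\[
\Pr(\hat K\ne K)\le\delta,\qquad \ell\ge n(R_s-\delta),
\]
and against which every distinguisher with at most $2^{n(E-\delta)}$ queries has advantage at most $\delta$. The set of achievable tuples is $\mathcal R_2$.
\end{definition}

\subsection{Result}
\begin{theorem}\label{th:key}
The region $\mathcal R_2$ consists of the tuples with $R_s,E>0$ that satisfy
\[
R\ge R_0,\qquad L\ge L_0,\qquad \min\{R_s,E\}\le K_0
\]
for some admissible $(U,V)$.
\end{theorem}

\begin{remark}
For $E\ge R_s$ this is the information-theoretic region of \cite[Th.~2]{KC}. A key whose rate lies outside that region has a security exponent no larger than the best information-theoretic key rate at the same storage and leakage.
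\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{th:key}]

\textbf{Achievability}: Use the codebook from the proof of Theorem~\ref{th:main}, with $\ell=\lceil n(R_s-\delta)\rceil$, $M=(M_1,M_2)$ and $K=O(S)$. The oracle is independent of $(X^n,M,Z^n)$, so \eqref{eq:leak} bounds the leakage for any number of queries.

If $E\le K_0$, redraw $O(S)$ after enrollment. This makes the challenge uniform and independent of everything else. By \eqref{eq:list}, it changes the distinguisher's run with probability $o(1)$.

If $R_s\le K_0$, apply \eqref{eq:list} to the list of values $s$ with $P(s|M,Z^n)>2^{-n(K_0-\delta/2)}$. It shows that $P(S|M,Z^n)\le2^{-n(K_0-\delta/2)}$ with probability $1-o(1)$. A random function is a universal hash function. By the leftover hash lemma \cite{DORS}, the advantage of any distinguisher, even one that is given all of $O$, is at most $o(1)+2^{(\ell-n(K_0-\delta/2))/2}=o(1)$.

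\textbf{Converse}: Take codes with $\delta_n\to0$ and fix $0<E'<\min\{R_s,E\}$. Enlarge the domain of the oracle to obtain an independent hash function $O'$ from keys to $\lceil nE'\rceil$ bits. Form an authentication code whose template is $(M,O'(K))$ and whose verifier accepts if $O'(\hat K)$ equals the stored hash. It makes $2^{o(n)}$ queries and has $\FRP=o(1)$.

Fix $\delta\in(0,E')$ and an adversary with $t\le2^{n(E'-\delta)}$ queries, and let it finish by running the verifier on its output. Counting a whole value of $O'$ as one query, it makes at most $t'=t+N+1$ queries. Consider the ideal run in which $O'(K)$ is redrawn after enrollment. A distinguisher can simulate this run, generating $O'$ and the stored hash by itself, and output $1$ if its challenge is among the queries to $O'$. For a uniform challenge this has probability at most $t'2^{-\ell}=o(1)$. Hence $K$ is queried with probability $o(1)$, and the real and ideal runs coincide with probability $1-o(1)$.

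In the ideal run, acceptance has probability at most $t'2^{-nE'}=o(1)$. The same simulation shows that the leakage is at most $n(L+\delta_n)$. By \eqref{eq:cont}, we conclude that $(R+E',L,E')\in\mathcal R_1$. Theorem~\ref{th:main} gives an admissible pair with $R\ge R_0$, $L\ge L_0$ and $E'\le K_0$. Letting $E'\uparrow\min\{R_s,E\}$ and using compactness completes the proof.
\end{IEEEproof}

\appendices

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}
(i) The probe is deterministic. Given $(W,Y^n,Z^n)$, a particular view occurs exactly when $O$ agrees with the answers listed in it. So, given $(W,Y^n,T)$, the oracle is uniform outside $A\cup\cQ(W)$. After the missed points are redrawn, it is uniform outside $A$. This law depends only on $T$.

(ii) Call $T$ \emph{saturated} if $\Pr(q\in\cQ(W)|T)<\theta_l$ for every $q\notin A$. Each query in the second stage of the probe finds a new point of $\cQ(W)$ with conditional probability at least $\theta_l$. There are at most $N$ such points, so the expected number of these queries is at most $N/\theta_l$. If $T$ is not saturated, all $\lceil nN/\theta_l\rceil$ of them were made. By Markov's inequality,
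\begin{equation}\label{eq:sat}
\Pr(T\text{ is not saturated})\le1/n.
\end{equation}
The runs of the algorithm on $O$ and $\tilde O$ agree until a missed point is read. By (i), the points read on $\tilde O$ are independent of $W$ given $T$. For saturated $T$, the union bound shows that they include a missed point with probability at most $t\theta_l$.

(iii) Given $(W,O)$, the sequences $Z^n$ and $\bar Z^n$ are independent with a common product law $\nu$. Fix $q\in\cQ(W)$. Let $\mathcal A$ be the set of inputs $z^n$ on which probe $l-1$ reads $q$, and let $\mathcal B$ be the set on which probe $l$ does not. By the first stage of probe $l$, these sets are at distance greater than $\rho n$ if both are nonempty. By \eqref{eq:blow}, $\Pr(q\in\bar A\setminus A|W,O)=\nu(\mathcal A)\nu(\mathcal B)\le e^{-\rho^2n}$. Summing over $q$ proves the claim.

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
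Let $\bar Y^n$ be drawn from the conditional law of $Y^n$ given $T$, using fresh randomness.

(i) If $S=\bot$, the verifier's runs on $(M,Y^n)$ with $O$ and with $\tilde O$ coincide. Hence $\Pr(g^{\tilde O}(M,Y^n)=1)\ge1-\FRP-p_l$. By Lemma~\ref{lem:probe}(i), $(T,\tilde O,\bar Y^n)$ has the law of $(T,\tilde O,Y^n)$, so the same bound holds for $\bar Y^n$. By Lemma~\ref{lem:probe}(ii), $g^O(M,\bar Y^n)=g^{\tilde O}(M,\bar Y^n)$ except with probability $N\theta_l+1/n=o(1)$. The adversary that runs probe $l$ and outputs $\bar Y^n$ thus has the stated success probability.

(ii) If $T$ is saturated, every value of $S$ other than $\bot$ has conditional probability less than $\theta_l\le2^{-na}$. By \eqref{eq:sat},
\[
H_l(S|T)\ge(p_l-1/n)\,na.
\]
On the other hand,
\begin{align*}
H_l(S|X^n,T)&=H(S|X^n,T,Y^n,\tilde O)+I(S;Y^n,\tilde O|X^n,T)\\
&\overset{(a)}{\le}\log(N+1)+I(W;Y^n,\tilde O|X^n,T)+H(S|W)\\
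&\overset{(b)}{\le}2\log(N+1).
\end{align*}
For $(a)$, the verifier's runs with $O$ and $\tilde O$ agree until $S$ is asked. So $S$ is either $\bot$ or one of the queries of the run with $\tilde O$. For $(b)$, the mutual information vanishes by Lemma~\ref{lem:probe}(i) and the chain $Y^n-(X^n,Z^n)-(W,O)$, and $S\in\cQ(W)\cup\{\bot\}$. Subtracting the two bounds gives (ii).

(iii) Put
\[
\alpha=\Pr\big(g^O(M,Y^n)=1\,\big|\,T,O\big),\qquad \beta=\Pr\big(g^O(M,\bar Y^n)=1\,\big|\,T,O\big).
\]
An adversary can run probe $l$, draw $\lceil2^{na}\rceil$ independent copies of $\bar Y^n$, test each with the verifier, and output an accepted one if there is any. This takes fewer than $2^{nb}$ queries for large $n$. It succeeds with conditional probability at least $1-1/e$ when $\beta\ge2^{-na}$. Hence $\Pr(\beta\ge2^{-na})=o(1)$. The chain $Y^n-(X^n,T)-O$ and data processing for divergence now give
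\begin{align*}
I(X^n;O|T)\ge I(Y^n;O|T)&=\mathbb E\,D\big(P_{Y^n|T,O}\big\|P_{Y^n|T}\big)\ge\mathbb E\Big[\alpha\log\frac1\beta\Big]-1\\
&\ge na\big(1-\FRP-\Pr(\beta\ge2^{-na})\big)-1=na-o(n).
\end{align*}

\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}
Write $\mathsf{Walk}_l(w,o)$ for steps $l,\dots,1$ of the walk, started with $W_l=w$ and run with the oracle $o$ and the template contained in $w$. Let $(W,O)$ have the real law. The first step of $\mathsf{Walk}_l(W,O)$ then has law $P_l$. Let $T$ and $A$ be the view and query set in that step.

\emph{Claim 1:} For $1\le l\le k$, $\mathsf{Walk}_l(W,O)$ reads a point of $\cQ(W)\setminus A$ with probability $o(1)$.

The first step reads no such point, since the verifier is halted before it does. The rest of the walk, starting with the draw of $W_{l-1}$, is an algorithm that is given $T$ and uses fresh randomness. It makes at most $k(t_{l-1}+N)$ queries. Since
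\[
(t_{l-1}+N)\theta_l\le(nN+2)2^{-n\gamma}+N2^{-na}\to0,
\]
the claim follows from Lemma~\ref{lem:probe}(ii).

\emph{Claim 2:} For $2\le l\le k$, the joint law of steps $l-1,\dots,1$ of $\mathsf{Walk}_l(W,O)$ is within distance $o(1)$ of the law of $\mathsf{Walk}_{l-1}(W,O)$.

These steps form $\mathsf{Walk}_{l-1}(W',O)$, where $W'$ is drawn from $\pi_l(\cdot|T)$. Let $\tilde O$ be as in Lemma~\ref{lem:probe}. Obtain $O'$ from $\tilde O$ by writing the answers recorded in $W'$ at the points of $\cQ(W')\setminus A$. On $\cQ(W')\cap A$, these answers already agree with $T$. By Lemma~\ref{lem:probe}(i), given $(T,W')$, the oracle $O'$ is uniform among the functions that agree with both $T$ and $W'$. Therefore
\begin{equation}\label{eq:same}
(W',O',T)\text{ has the same law as }(W,O,T).
\end{equation}
In particular, $\mathsf{Walk}_{l-1}(W',O')$ has the law of $\mathsf{Walk}_{l-1}(W,O)$.

Run $\mathsf{Walk}_{l-1}(W',\cdot)$ with the same fresh randomness on the three oracles $O$, $\tilde O$ and $O'$. By Claim 1, the first two runs coincide with probability $1-o(1)$. The last two coincide unless the run on $O'$ reads a point of $\cQ(W')\setminus A$. Let $A'$ be the query set of the first probe in that run. By \eqref{eq:same} and Lemma~\ref{lem:probe}(iii),
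\[
\cQ(W')\setminus A\subseteq\cQ(W')\setminus A'
\]
except with probability $Ne^{-\rho^2n}=o(1)$. By \eqref{eq:same} and Claim 1 at level $l-1$, the run on $O'$ reads a point of the set on the right with probability $o(1)$. This proves Claim 2.

Applying Claim 2 repeatedly, step $l$ of $\mathsf{Walk}_k(W,O)$ is within distance $o(1)$ of the first step of $\mathsf{Walk}_l(W,O)$, because $k$ is fixed. The lemma follows.

\section{Proof of Lemma~\ref{lem:markov}}\label{app:markov}
The noise in step $j$ is fresh, and $S_j\in\cQ(W_j)\cup\{\bot\}$. Hence
\begin{align*}
\mathbb E\,D\big(P_{\bY_j,\bZ_j|\bX_j,\Omega,S_j}\big\|P^n_{Y,Z|X}(\cdot|\bX_j)\big)&=I(\Omega,S_j;\bY_j,\bZ_j|\bX_j)\\
&\le I(\Omega,W_j;\bY_j,\bZ_j|\bX_j)+H(S_j|W_j)\le\log(N+1).
\end{align*}
By Lemma~\ref{lem:walk}, we can generate from $\bX_j$ alone an exactly i.i.d.\ sequence $\hat X^n$ that equals $\bX_j$ with probability $1-o(1)$. Condition on $(\bX_j,\hat X^n,\Omega,S_j)$. If $\hat X^n=\bX_j$, couple $(\bY_j,\bZ_j)$ to a pair $(\hat Y^n,\hat Z^n)$ with law $P^n_{Y,Z|X}(\cdot|\hat X^n)$ as in \eqref{eq:marton}. Otherwise draw $(\hat Y^n,\hat Z^n)$ independently from this law. In both cases its conditional law depends only on $\hat X^n$, which gives the required distribution and Markov chain.

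By \eqref{eq:marton} and Jensen's inequality, the expected Hamming distance between the old and new triples is at most $\sqrt{n\ln(N+1)/2}+o(n)=o(n)$. By Fano's inequality applied to each letter, each of the three sequences has entropy $o(n)$ given its replacement, and conversely. The replacement therefore changes each mutual information in \eqref{eq:f1}--\eqref{eq:f4} by $o(n)$.

\section{The Scheme in the Binary Example}\label{app:example}
Let $0<E<q(1-h(p/q))$. Choose $p'>p$ and $q'<q$ with $2p'<q'$ and $E<q'(1-h(p'/q'))$. Let $O(y^n)$ be a hash value of $3n$ bits. The encoder stores, in random order, the values $O(y^n)$ for all $y^n$ with $d(y^n,X^n)\le p'n$. The verifier accepts $y^n$ if $O(y^n)$ is stored. Then $\FRP=o(1)$.

Consider an adversary with $t\le2^{nE}$ queries, each returning a whole hash value, and append its output as a final query. In an ideal run, redraw the oracle on the Hamming ball after enrollment. The real and ideal runs coincide unless a point of the ball is queried. In the ideal run, the template, the oracle and the sources are independent, because the size of the ball does not depend on $X^n$.

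With probability $1-o(1)$, there are at least $q'n$ erasures. Given such a $Z^n$, a fixed sequence lies in the ball with probability at most $2^{-nq'(1-h(p'/q'))}$, by the binomial tail bound on the erased positions. Also, each answer in the ideal run matches a stored value with probability at most $2^n2^{-3n}$. Hence
\[
\mFAP(t)\le o(1)+(t+1)\Big(2^{-nq'(1-h(p'/q'))}+2^{-2n}\Big)=o(1).
\]

\end{document}
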